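\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{applemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\BV}{\mathcal{BV}}
\newcommand{\sig}{\mathfrak{sig}}
\newcommand{\ES}{\mathfrak{S}}
\newcommand{\sh}{\mathbin{\sqcup\mkern-3mu\sqcup}}

\begin{document}

\title{What the Signature Sees of Independent Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

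\begin{abstract}
Signature cumulants have been proposed as a contrast function for nonlinear
Independent Component Analysis. We ask which signature statistics a process
with independent components can have. We show that a law is a weak limit of
signature laws of such processes if and only if it is local: there are
independent seeds, one for each letter, such that every log-signature
coordinate is a function of the seeds of its letters. The answer is the same
if the components must be smooth, stationary and finitely dependent. Without
that restriction, truncated expected signatures are attained exactly. We deduce
that the cross-shuffle cumulants generate all polynomial identities implied by
independence, that there are further Bell-type inequalities from dimension
three on, and that the validity of linear inequalities is undecidable for
identically distributed components. The contrast of Schell and Oberhauser has
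non-separating zeros in every dimension $d\ge2$, and whether it can be repaired
without a time channel depends on $d$. For sampled signals, identities
characterise independence if $d\ge4$, inequalities are needed and suffice if
$d=3$, and if $d=2$ nothing can be detected beyond the dependence of the two
total increments.
\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}
\noindent
A signal recorded on several channels can often be explained by hidden signals
that evolve independently of each other. Independent Component Analysis (ICA)
expresses this by the model
\[
X=f(S),
\]
in which $f$ is an unknown invertible map of $\R^d$ and $S$ is a process with
mutually independent components, or an \emph{IC process} for short. To undo
$f$, one searches for a map $h$ that makes $h(X)$ IC. This takes a theorem
saying that every such $h$ recovers $S$. It also takes a \emph{contrast}, that
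is, a computable statistic which vanishes on IC processes and on none of the
other candidates.

Continuing work of Comon \cite{Com} and of Hyv\"arinen and Morioka \cite{HM},
Schell and Oberhauser \cite{SO} prove such theorems for large classes of
sources. As a contrast they propose a sum $\bar\kappa_{\mathrm{IC}}$ of squared
signature cumulants \cite{BO}, which are polynomials in the expected iterated
integrals of the process. The signature of a path does not depend on how fast
the path is traversed, so irregular samples can be used without their time
stamps. Independence, however, is a statement about functions of one common
time variable, and the signature of a single component records only its total
increment. This leads to the following question.
\begin{equation}\label{e:Q}
\text{\emph{Which laws, and which expectations, can the signature of an IC
process have?}}
\end{equation}
A contrast computed from the signature has to accept all of these, so the
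answer sets the limit for every such contrast. A simple example shows what is
at stake.

\begin{example}\label{ex:gauss}
Let $S^1,\dots,S^d$ be independent centred Gaussian processes on $[0,1]$ with
covariances $c_i\exp(-(t-s)^2/a_i^2)$, where the $a_i>0$ are distinct and $c_i$
is such that $S^i_1-S^i_0$ has variance one. The paths are smooth, and for
almost every choice of the $a_i$ the source $S$ is identifiable by
\cite[Proposition~2(i) and Theorem~3]{SO}. Put
\[
Y=h(S):=(S^1+S^2,\ S^1-S^2,\ S^3,\dots,S^d).
\]
The processes $Y^1$ and $Y^2$ are correlated, but their total increments are
independent. By Section~\ref{s:BO} this is enough for
$\bar\kappa_{\mathrm{IC}}(Y)=0$. So $h$ minimises the contrast without
separating the sources, and Proposition~4 and Theorem~4 of \cite{SO} do not
hold as stated.\footnote{Take $f=\mathrm{id}$ and $\Theta=\{\mathrm{id},h\}$ in
that theorem. Its pathwise conclusion fails too. With positive probability no
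$S^j$ is injective, and at times $s<t$ chosen from $S^j$ so that $S^j_s=S^j_t$
we have $Y^1_s\ne Y^1_t$ almost surely. Remark~7.1 of \cite{SO} assumes that
expected signatures characterise laws. Among all processes this is possible
only modulo the invariances of the signature, and in that sense it holds here
by \cite{CL}, since the lengths have Gaussian tails. The identifiability
Theorems~2 and~3 of \cite{SO} are not affected.}\hfill$\blacklozenge$
\end{example}

There is a standard way around this, namely to record the time and the starting
value together with each component \cite{CO}. That changes the statistic and
leaves \eqref{e:Q} open. For $d=2$ the contrast uses only $m-1$ linear forms in
the $2^m$ cumulants of level $m$, and one might expect the others to reveal the
dependence in Example~\ref{ex:gauss}. We will see that they cannot. Our
contributions are the following.

\begin{description}[leftmargin=1.5em]
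\item[A Characterisation of Signature Laws] We answer \eqref{e:Q} for laws up
to weak closure, also under stationarity, and exactly for finitely supported
laws and for truncated expectations (Theorems~\ref{t:main}, \ref{t:exact}).
In dimension at least three, the non-degenerate processes that pass for IC are
precisely the time changes of IC processes, up to translation
(Theorem~\ref{t:clock}).
\item[Identities and Inequalities] We find all polynomial identities that
independence imposes on the expected signature (Theorem~\ref{t:ideal}), a sharp
inequality for L\'evy areas that does not follow from them
(Proposition~\ref{p:bell}), and the border between decidable and undecidable
linear inequalities given by Theorem~\ref{t:undec}.
\item[The Reach of Signature Contrasts] We determine, for each number of
sources, what kind of signature contrast can characterise the independence of
sampled signals (Corollary~\ref{c:nogo} and Theorem~\ref{t:tri}).
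\end{description}

Section~\ref{s:summary} describes the results informally and fixes notation.
Section~\ref{s:BO} recalls the criterion behind $\bar\kappa_{\mathrm{IC}}$, and
Section~\ref{s:local} introduces local laws. The characterisation is proved in
Section~\ref{s:main}, which ends with a comparison with earlier work.
Sections~\ref{s:alg} and~\ref{s:contrast} apply it to expected signatures and
to ICA. Three technical proofs are placed in the appendix.

\section{Summary of Contribution}\label{s:summary}

\subsection{Signature Laws (Theorems \ref{t:main}, \ref{t:exact},
\ref{t:clock})}
An iterated integral depends only on the components that occur in it. For an IC
process in $\R^3$, say, each of the three L\'evy areas is a function of two out
of three independent inputs. Our main result is that this is the only
restriction. Attach an independent seed to each letter $1,\dots,d$ and prescribe
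every log-signature coordinate as an \emph{arbitrary} function of the seeds of
its letters. Then there are independent scalar signals whose joint signature has
nearly the prescribed law, and they can be chosen stationary.

\subsection{Expected Signatures (Theorems \ref{t:ideal}, \ref{t:undec})}
Questions about the expected signature of IC processes thus become questions
about finite latent-variable models. The identities have a simple answer: all
of them follow from linear relations between signature cumulants. The
inequalities do not. For identically distributed components they include all
linear inequalities between homomorphism densities of weighted graphs.

\subsection{Contrasts (Theorem \ref{t:tri})}
The signature of one component forgets almost everything, while the signature
of two components of a generic sampled signal forgets nothing. With four or
more channels one can compare disjoint pairs, and identities suffice. With
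three channels any two pairs overlap, and the comparison takes the form of a
Loomis--Whitney inequality. With two channels there is only one pair, and by
the main result it is unconstrained.

\subsection{Notation}\label{s:notation}
Let $d\ge2$ and $[d]=\{1,\dots,d\}$, and let $\BV$ be the set of continuous
paths $[0,1]\to\R^d$ of bounded variation. A \emph{process} is a random element
of $\BV$ whose length has finite moments of all orders.

For $I\subseteq[d]$, let $I^*$ be the set of words in the letters of $I$. Let
$\T$ be the algebra of formal series $t=\sum_{w\in[d]^*}\langle t,w\rangle w$
with the topology of coefficientwise convergence, and $\T^N$ its quotient by
the words of length greater than $N$. A superscript $[N]$ denotes the image in
$\T^N$. The algebra homomorphism $\pi_I$ deletes all words outside $I^*$. The
signature of $x\in\BV$ is given by
\[
\langle\sig(x),i_1\cdots i_m\rangle=\int_{0<t_1<\dots<t_m<1}
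\mathrm dx^{i_1}_{t_1}\cdots\mathrm dx^{i_m}_{t_m}.
\]
For a process $Y$ we write $\ES(Y)=\E\,\sig(Y)$. The coefficients of
$\log\ES(Y)$ are its \emph{signature cumulants}. Signatures lie in the Polish
group $G$ of series $g$ with constant term $1$ such that
$\langle g,u\sh v\rangle=\langle g,u\rangle\langle g,v\rangle$, where $\sh$ is
the shuffle product. Let $G^N$ be the image of $G$ in $\T^N$. We use the
following standard facts; see \cite[Chapter~7]{FV} and \cite{Reu}.

\begin{enumerate}[label=(S\arabic*),leftmargin=2.8em]
\item\label{S1} The signature is invariant under translation and increasing
reparametrisation, and turns concatenation into product and reversal into
inverse. Replacing the components outside $I$ by zero turns $\sig(x)$ into
$\pi_I\sig(x)$.
\item\label{S2} Every element of $G^N$ is the truncated signature of a
polygonal path.
\item\label{S3} Let $(P_\alpha)$ be the Lyndon basis of the free Lie algebra.
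Here $\alpha$ runs over the Lyndon words and $P_\alpha$ is an iterated bracket
of the letters of $\alpha$, whose set we denote by $s(\alpha)$. The expansion
$\log g=\sum_\alpha\ell_\alpha(g)P_\alpha$ defines a homeomorphism
$\ell:G\to\prod_\alpha\R$, and $\ell_\alpha(\pi_Ig)$ equals $\ell_\alpha(g)$ if
$s(\alpha)\subseteq I$ and $0$ otherwise.
\item\label{S4} For a finite multiset $m$ of Lyndon words let
$\ell^m=\prod_{\alpha\in m}\ell_\alpha$, and call the total length of its words
its \emph{weight}. By the Poincar\'e--Birkhoff--Witt theorem, the monomials
$\ell^m$ of weight $k$ with letters in $I$, and the functions
$\langle\cdot,w\rangle$ with $w\in I^*$ of length $k$, are two bases of the same
space of functions on $G$.
\end{enumerate}

\section{The Cross-Shuffle Criterion of Bonnier and Oberhauser}\label{s:BO}
\noindent
Let $\sigma$ be a series with constant term $1$. If $u$ and $v$ are non-empty
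words without a common letter, we call $\langle\log\sigma,u\sh v\rangle$ a
\emph{cross-shuffle cumulant} of level $|u|+|v|$. The next lemma is the
algebraic content of \cite[Theorem~1.2]{BO}. We need it level by level and
include the short proof.

\begin{lemma}\label{l:BO}
Let $I,J\subseteq[d]$ be disjoint, and let $(u,v)$ run over the non-empty words
$u\in I^*$, $v\in J^*$ with $|u|+|v|\le N$. Then
$\langle\log\sigma,u\sh v\rangle=0$ for all $(u,v)$ if and only if
$\langle\sigma,u\sh v\rangle=\langle\sigma,u\rangle\langle\sigma,v\rangle$ for
all $(u,v)$.
\end{lemma}

\begin{proof}
Work modulo total length greater than $N$. Let $\delta$ be the algebra
homomorphism that sends $i\in I$ to $i\otimes1$, sends $j\in J$ to $1\otimes j$
and sends the other letters to $0$. Then
$\delta t=\sum_{u\in I^*,v\in J^*}\langle t,u\sh v\rangle\,u\otimes v$. With
$\kappa=\log\sigma$, the two conditions read
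\[
\delta\kappa=\pi_I\kappa\otimes1+1\otimes\pi_J\kappa
\qquad\text{and}\qquad
\delta\sigma=\pi_I\sigma\otimes\pi_J\sigma .
\]
The two summands in the first commute, so the second is its exponential.
\end{proof}

In particular, all cross-shuffle cumulants of an IC process vanish. The
contrast $\bar\kappa_{\mathrm{IC}}$ of \cite{SO} is the sum of the squares of
those with $I=[k-1]$ and $J=\{k\}$, $2\le k\le d$, each normalised by powers of
the variances of the increments $Y^i_1-Y^i_0$. Since
$\pi_{\{k\}}\sig(Y)=\exp((Y^k_1-Y^k_0)\,k)$, it vanishes as soon as these
variances are positive and, for each $k$, the increment $Y^k_1-Y^k_0$ is
independent of $\pi_{[k-1]}\sig(Y)$. For $k=2$ this asks only that two
increments be independent, which proves the claim of Example~\ref{ex:gauss}.

\section{Modelling Signatures by Independent Seeds}\label{s:local}

\begin{definition}[Local Laws]\label{d:local}
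A \emph{local model} consists of independent random variables
$\omega_1,\dots,\omega_d$ (the \emph{seeds}) with values in standard Borel
spaces $E_1,\dots,E_d$, and a measurable map $g:\prod_iE_i\to G$ such that
\begin{equation}\label{e:local}
\pi_Ig(\omega)\ \text{ depends only on }\ \omega_I=(\omega_i)_{i\in I},
\qquad\text{for every }I\subseteq[d].
\end{equation}
The model is \emph{finite} if all $E_i$ are finite. A probability measure on
$G$ is \emph{local} if it is the law of $g(\omega)$ in some local model.
\end{definition}

By \ref{S3}, condition \eqref{e:local} says that
\begin{equation}\label{e:F}
g(\omega)=\exp\sum\nolimits_\alpha F_\alpha(\omega_{s(\alpha)})\,P_\alpha ,
\end{equation}
where the measurable real functions $F_\alpha$ can be chosen freely. The name
comes from the theory of Bell inequalities in networks \cite{BGP,Fr}. For $d=3$,
the L\'evy areas $\ell_{12},\ell_{23},\ell_{13}$ play the part of the three
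observers of the triangle network.

The signature of an IC process $Y$ has a local law, with seeds $\omega_i=Y^i$.
This property passes to limits.

\begin{lemma}\label{l:closed}
The set of local laws is weakly closed.
\end{lemma}

\begin{proof}
See Appendix~\ref{a:closed}.
\end{proof}

Hence the law is also local for continuous IC signals of unbounded variation,
such as semimartingales, whenever their signature is the limit in probability
of the signatures of their polygonal interpolations along deterministic grids.

\begin{lemma}\label{l:plane}
For $d=2$, a law on $G$ is local if and only if it makes $\ell_1$ and $\ell_2$
independent.
\end{lemma}

\begin{proof}
Necessity is clear. Conversely, by disintegration the law of $(\ell_\alpha)$ is
realised by functions $F_\alpha(\ell_1,\ell_2,\eta)$ with $F_1=\ell_1$ and
$F_2=\ell_2$, where $\eta$ is an independent uniform variable. Every Lyndon word
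other than $1$ and $2$ contains both letters, so the seeds
$\omega_1=(\ell_1,\eta)$ and $\omega_2=\ell_2$ give \eqref{e:F}.
\end{proof}

\section{A Characterisation Theorem for Signatures of Independent
Components}\label{s:main}

\subsection{Overview}
We have to make independent signals cooperate so as to produce a prescribed
bracket. Fast oscillations of two components with a fixed phase difference
produce area, but independent stationary signals cannot agree on a phase, and
their area has mean zero. We therefore shape the oscillations so that the area,
as a function of the phase difference, is one minus a Fej\'er kernel. It is then
close to one with high probability. Longer brackets follow by induction.

For exact statements we use a different device. The components follow a common
timetable, and in each time slot some of them attempt to draw a path that has
trivial signature unless all of them take part.

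\subsection{Main Theorem}
A signal on $\R$ is \emph{finitely dependent} if, for some $L$, its
restrictions to $(-\infty,t]$ and $[t+L,\infty)$ are independent for every $t$.

\begin{theorem}\label{t:main}
For a probability measure $\mu$ on $G$ the following are equivalent.
\begin{enumerate}[label=\upshape(\roman*)]
\item $\mu$ is local.
\item $\mu$ is a weak limit of laws of $\sig(Y)$ for IC processes $Y$.
\item $\mu$ is a weak limit of laws of $\sig(Y)$ for IC processes $Y$ whose
components are restrictions to $[0,1]$ of smooth, bounded, stationary and
finitely dependent signals on $\R$.
\end{enumerate}
\end{theorem}

Fix $N$ and let $\mathfrak g=\log G^N$. For a continuous
$U:[0,1]\to\mathfrak g$, let $\Gamma(U)\in G^N$ be the value at time $1$ of the
solution of $\dot g=gU$, $g(0)=1$. If $U$ is constant then $\Gamma(U)=\exp U$,
and if $U=\sum_i\dot x^i\,i$ then $\Gamma(U)=\sig^{[N]}(x)$. We use the
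following form of second-order averaging, proved in Appendix~\ref{a:avg}.

\begin{lemma}\label{l:avg}
Let $U,A,B:[0,1]\to\mathfrak g$ be smooth, let $\varphi,\psi$ be smooth
$2\pi$-periodic real functions, and put
$\gamma=\frac1{2\pi}\int_0^{2\pi}\varphi\psi'$. Then
\[
\Gamma\Big(U+\sqrt k\,\varphi'(k\,\cdot)A+\sqrt k\,\psi'(k\,\cdot)B\Big)
\longrightarrow\Gamma\big(U+\gamma[A,B]\big)\qquad(k\to\infty).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:main}]
Clearly (iii) implies (ii), and (ii) implies (i) by Lemma~\ref{l:closed}. Assume
(i). Let $\mathcal K$ be the weak closure of the set of laws of $\sig^{[N]}(Y)$
with $Y$ as in (iii). As $G$ has the product topology, it suffices to show, for
each $N$, that the image of $\mu$ in $G^N$ lies in $\mathcal K$.

Call a random function $U$ a \emph{local control} if it is a finite sum
\begin{equation}\label{e:control}
U(t)=\sum_r\Big(\prod_{i\in s(Q_r)}\xi^i_r(t)\Big)\,Q_r ,
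\end{equation}
where each $Q_r$ is a formal iterated bracket of letters with letter set
$s(Q_r)$, and the $d$ vector-valued signals $\xi^i=(\xi^i_r)_r$ are
independent, stationary on $\R$, smooth and bounded. We claim that
\begin{equation}\label{e:claim}
\text{the law of $\Gamma(U)$ lies in $\mathcal K$ for every local control $U$.}
\end{equation}
We argue by induction on the total number of bracket operations in
\eqref{e:control}.

\emph{Step 1: no brackets.} Here $U=\sum_i\zeta^i\,i$ with independent,
stationary, smooth and bounded $\zeta^i$. We make the following construction
independently for each $i$. Take a Poisson process $(p_k)$ on $\R$ of intensity
$L^{-1/2}$ and mark its points with independent copies $\zeta^{(k)}$ of
$\zeta^i$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on
$[1,\infty)$. For $p_k\le t<p_{k+1}$ put
\[
Y^i_t=\chi(t-p_k)\,\chi(p_{k+1}-t)\,\chi(L-t+p_k)
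\int_0^{t-p_k}\zeta^{(k)}(s)\,\mathrm ds .
\]
This signal is smooth, stationary and bounded, with bounded derivative. It is
finitely dependent, since $Y^i_t$ is determined by the marked points in
$[t-L,t+1]$. With probability tending to one as $L\to\infty$, there is no point
in $[-1,2]$ and at least one in $[2-L,-1)$. Conditionally on any such
configuration of points, the three cut-offs equal $1$ on $[0,1]$, so by
stationarity $\dot Y^i|_{[0,1]}$ has the law of $\zeta^i|_{[0,1]}$. Hence
$\sig^{[N]}(Y)\to\Gamma(U)$ in law.

\emph{Step 2: removing a bracket.} Suppose that $Q_r=[Q,Q']$. The $r$th term of
\eqref{e:control} equals $[A,B]$ for
\[
A=\Big(\prod_{i\in s(Q)}\xi^i_r\Big)Q,\qquad
B=\Big(\prod_{i\in s(Q')\setminus s(Q)}\xi^i_r\Big)Q' .
\]
Let $\vartheta,\vartheta'$ be uniform on $[0,2\pi)$, independent of each other
and of all $\xi^i$, and put
\[
\varphi_M(x)=-4\sum_{m=1}^M\Big(1-\frac m{M+1}\Big)\cos mx,\qquad
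\psi_M(x)=\sum_{m=1}^M\frac{\sin mx}m ,
\]
\[
U_{M,k}(t)=U(t)-[A,B](t)+\sqrt k\,\varphi_M'(kt+\vartheta)A(t)
+\sqrt k\,\psi_M'(kt+\vartheta')B(t).
\]
Choose $i\in s(Q)$ and $j\in s(Q')$, possibly equal. Assign the first
oscillating factor to the signal $\xi^i$ and the second to $\xi^j$. The enlarged
signals are still independent and stationary, so $U_{M,k}$ is a local control
with one bracket operation fewer than $U$. By induction, the law of
$\Gamma(U_{M,k})$ lies in $\mathcal K$. Now
\[
\frac1{2\pi}\int_0^{2\pi}\varphi_M(x+\vartheta)\,\psi_M'(x+\vartheta')\,
\mathrm dx=1-K_M(\vartheta-\vartheta'),
\]
where $K_M(x)=1+2\sum_{m=1}^M(1-\frac m{M+1})\cos mx$ is the Fej\'er kernel.
Lemma~\ref{l:avg}, applied pathwise, gives
\[
\lim_{k\to\infty}\Gamma(U_{M,k})
=\Gamma\big(U-K_M(\vartheta-\vartheta')[A,B]\big).
\]
Since $K_M(x)\to0$ for $x\notin2\pi\mathbb Z$, the right-hand side tends to
$\Gamma(U)$ almost surely as $M\to\infty$. As $\mathcal K$ is closed,
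\eqref{e:claim} follows.

\emph{Step 3: conclusion.} Represent $\mu$ as in \eqref{e:F}. Each $F_\alpha$ is
a limit in probability of finite sums $F'_\alpha$ of products
$\prod_{i\in s(\alpha)}\xi^i(\omega_i)$ with bounded measurable factors. The
function $U=\sum_{|\alpha|\le N}F'_\alpha P_\alpha$, constant in time, is a local
control with $\Gamma(U)=\exp U$. By \eqref{e:claim}, the law of
$g^{[N]}(\omega)$ lies in $\mathcal K$.
\end{proof}

\subsection{Exact Realisation}
Let $\I_N=\{\ES^{[N]}(Y): Y\text{ is an IC process in }\R^d\}$.

\begin{theorem}\label{t:exact}
\begin{enumerate}[label=\upshape(\roman*)]
\item A finitely supported law on $\sig(\BV)$ is the law of the signature of an
IC process if and only if it is local.
\item The set $\I_N$ consists of the means of $g^{[N]}$ under those local laws
for which $g^{[N]}$ is integrable. Each of its elements is attained by an IC
process whose components each take at most $\dim\T^N$ values, all of them
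piecewise linear. In particular, $\I_N$ is semialgebraic.
\end{enumerate}
\end{theorem}

The proof rests on a deterministic statement.

\begin{lemma}\label{l:real}
Let $H$ be either $\sig(\BV)$ or $G^N$, let $E_1,\dots,E_d$ be finite, and let
$g:\prod_iE_i\to H$ satisfy \eqref{e:local}. Then there are scalar paths
$x^i(a)$, $a\in E_i$, of bounded variation such that for every $\omega$ the path
$(x^1(\omega_1),\dots,x^d(\omega_d))$ has signature, respectively truncated
signature, $g(\omega)$. For $H=G^N$ the paths can be chosen piecewise linear.
\end{lemma}

\begin{proof}
The maps that satisfy \eqref{e:local} form a group under pointwise
multiplication. Those for which the conclusion holds form a subgroup
$\mathcal R$, because concatenation and reversal act on each component
separately.

Call $b\in H$ \emph{$I$-Brunnian} if $\pi_Ib=b$ and $\pi_Jb=1$ for all
$J\subsetneq I$. Given such a $b$ and $a\in\prod_{i\in I}E_i$, choose a path $z$
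that represents $b$, using \ref{S2} if $H=G^N$. Put $x^i(\omega_i)=z^i$ if
$i\in I$ and $\omega_i=a_i$, and $x^i(\omega_i)=0$ otherwise. The resulting path
represents $\pi_Jb$ with $J=\{i\in I:\omega_i=a_i\}$. This is $b$ if
$\omega_I=a$ and $1$ if not. Multiplying over all $a$, we see that $\mathcal R$
contains every map that depends only on $\omega_I$ and has $I$-Brunnian values.

Now let $g$ satisfy \eqref{e:local} and put
$\mathcal F(g)=\{I:\pi_Ig\equiv1\}$. If $g\not\equiv1$, choose a minimal set
$I\notin\mathcal F(g)$. Then $b=\pi_Ig$ depends only on $\omega_I$ and has
$I$-Brunnian values, so $b\in\mathcal R$. The map $g'=b^{-1}g$ has
$\pi_Ig'\equiv1$. For $J\in\mathcal F(g)$ we have
$\pi_Jb=\pi_I\pi_Jg\equiv1$, so $\pi_Jg'\equiv1$ as well. Thus
$\mathcal F(g')\supsetneq\mathcal F(g)$. After finitely many such steps we reach
the constant map $1$, whence $g\in\mathcal R$.
\end{proof}

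\begin{proof}[Proof of Theorem \ref{t:exact}]
We first pass to finite models, as in \cite{RGW}. Take a local model and a
measurable $\Phi:G\to\R^D$ with $\Phi(g(\omega))$ integrable. The mean
$e(a)=\E\,\Phi(g(a,\omega_2,\dots,\omega_d))$ exists for almost every
$a\in E_1$. The mean of a random vector lies in the convex hull of any set that
almost surely contains the vector. By Carath\'eodory's theorem,
$\E\,\Phi(g(\omega))$ is therefore a convex combination of at most $D+1$ values
$e(a)$. Replace the law of $\omega_1$ by this combination, and then treat
$\omega_2,\dots,\omega_d$ in turn. We obtain a local model with the same mean of
$\Phi$, in which each seed takes at most $D+1$ values, all with positive
probability.

For (i), let $\Phi$ be the vector of indicator functions of the atoms. The
finite model has the given law and takes all its values in $\sig(\BV)$, so
Lemma~\ref{l:real} provides the process $Y^i=x^i(\omega_i)$. For (ii), let
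$\Phi$ list the non-constant coefficients of $g^{[N]}$ and apply
Lemma~\ref{l:real} with $H=G^N$. The converse statements hold because signature
laws of IC processes are local. Finally, by \eqref{e:F}, $\I_N$ is the image of
a polynomial map in the finitely many probabilities of the seeds and the
finitely many values of the $F_\alpha$ with $|\alpha|\le N$.
\end{proof}

With Lemma~\ref{l:plane}, the two theorems give the following.

\begin{corollary}\label{c:plane}
Let $Y$ be a process in $\R^2$ such that $Y^1_1-Y^1_0$ and $Y^2_1-Y^2_0$ are
independent. Then $\ES^{[N]}(Y)\in\I_N$ for every $N$, and the law of $\sig(Y)$
is a weak limit of signature laws of stationary IC processes.
\end{corollary}

\subsection{Three Components Provide a Clock}
In higher dimensions, locality is a strong property for paths that do not
backtrack. Call a path \emph{regular} if none of its components is constant on
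an interval and each of its projections to a coordinate plane is locally
injective.

\begin{theorem}\label{t:clock}
Let $d\ge3$ and let $Y$ be a process with almost surely regular paths. The law
of $\sig(Y)$ is local if and only if, on an extension of the probability space,
there is a random increasing homeomorphism $\tau$ of $[0,1]$ such that
$Y\circ\tau-Y_0$ is IC.
\end{theorem}

\begin{proof}
Sufficiency follows from \ref{S1}. For necessity assume $Y_0=0$, and extend the
probability space so that $\sig(Y)=g(\omega)$ almost surely for a local model.
Let $V^i(t)$ be the variation of $Y^i$ on $[0,t]$ divided by its total variation.
This is an increasing homeomorphism of $[0,1]$. Put
\[
y^i=Y^i\circ(V^i)^{-1},\qquad\phi_{ij}=V^i\circ(V^j)^{-1}.
\]
The triple $(y^i,y^j,\phi_{ij})$ does not change when $(Y^i,Y^j)$ is
reparametrised. By Lemma~\ref{l:unique} it is almost surely a function of
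$\pi_{\{i,j\}}\sig(Y)$, hence of $(\omega_i,\omega_j)$. There are at least two
choices of $j\ne i$, so $y^i$ is conditionally independent of itself given
$\omega_i$. It is therefore a function of $\omega_i$.

For distinct $i,j,k$ we have almost surely
\begin{equation}\label{e:cocycle}
\phi_{ij}(\omega_i,\omega_j)\circ\phi_{jk}(\omega_j,\omega_k)
=\phi_{ik}(\omega_i,\omega_k).
\end{equation}
By Fubini's theorem there is a point $(a_1,\dots,a_d)$ such that these
identities still hold almost surely when any of the $\omega_i$ are replaced by
the corresponding $a_i$. Define
\[
\theta_1=\phi_{12}(\omega_1,a_2)\circ\phi_{21}(a_2,a_1),\qquad
\theta_i=\phi_{i1}(\omega_i,a_1)\quad(i\ge2).
\]
Then $\phi_{i3}\circ\theta_3=\theta_i$ for all $i$. This is trivial for $i=3$,
it is an instance of \eqref{e:cocycle} for $i\notin\{1,3\}$, and for $i=1$ we
have
\[
\phi_{13}(\omega_1,\omega_3)\circ\theta_3
=\phi_{12}(\omega_1,a_2)\circ\phi_{23}(a_2,\omega_3)\circ
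\phi_{31}(\omega_3,a_1)=\theta_1 .
\]
With $\tau=(V^3)^{-1}\circ\theta_3$ we obtain $Y^i\circ\tau=y^i\circ\theta_i$,
which is a function of $\omega_i$.
\end{proof}

\subsection{Related Work}\label{s:related}
The closest earlier result is \cite[Theorem~1.2]{BO}, which decides whether the
signatures of two disjoint blocks of components are independent. For
\eqref{e:Q} it gives a necessary condition. We are not aware of an earlier
converse, or of earlier constraints beyond that condition. Whether an expected
signature determines a law is studied in \cite{CL,CO}, and which series are
expected signatures, with no independence imposed, in \cite{Zh}. Am\'endola,
Friz and Sturmfels \cite{AFS} study the varieties of expected signatures of
Brownian motions and their mixtures. Theorem~\ref{t:ideal} below finds the
corresponding variety for the nonparametric class of all IC processes.

Several of our tools come from elsewhere. Generating brackets by fast
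oscillations is classical in control theory \cite{KJ,Liu}, and
Lemma~\ref{l:avg} is a statement of that kind. What Theorem~\ref{t:main} adds is
that the controls can be independent and stationary. Group elements that
collapse when any letter is deleted are familiar from Brunnian links and
picture-hanging puzzles \cite{Dem}. For latent-variable networks, the reduction
to finite seeds and the resulting semialgebraicity are due to Rosset, Gisin and
Wolfe \cite{RGW}, the use of exchangeable copies in Lemma~\ref{l:closed} is in
the spirit of Navascu\'es and Wolfe \cite{NW}, and the equality constraints for
discrete observations were determined by Evans \cite{Ev}. Our theorems show
that signatures of IC processes realise these models in full, so that results
about networks and graph limits can be transferred to them.

\section{Identities and Inequalities for Expected Signatures}\label{s:alg}

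\subsection{Cross-Shuffle Cumulants Generate All Identities}

\begin{theorem}\label{t:ideal}
On the affine space of all $\sigma\in\T^N$ with constant term $1$, the ideal of
polynomials that vanish on $\I_N$ is generated by the cross-shuffle cumulants of
level at most $N$.
\end{theorem}

\begin{proof}
Let $\mathcal Z\supseteq\I_N$ be the common zero set of these cumulants. The
logarithm is a polynomial change of coordinates with polynomial inverse, and it
turns them into linear forms. They therefore generate the ideal of $\mathcal Z$,
and it remains to show that $\I_N$ is Zariski dense in $\mathcal Z$.

We change coordinates once more. By \ref{S4}, each $\sigma$ defines a linear
functional $\E_\sigma$ on the polynomials in $\ell$ of weight at most $N$,
through $\E_\sigma\langle\cdot,w\rangle=\langle\sigma,w\rangle$. With commuting
variables $z_\alpha$, define the classical cumulants $c_m(\sigma)$ by
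\[
\sum_{m\ne\emptyset}c_m(\sigma)\frac{z^m}{m!}
=\log\sum_m\E_\sigma[\ell^m]\frac{z^m}{m!}
\qquad\text{modulo weight greater than }N .
\]
The map $\sigma\mapsto c(\sigma)$ is a polynomial bijection onto a vector space,
with polynomial inverse. Call $m$ \emph{disconnected} if it splits into two
non-empty multisets without a common letter. By Lemma~\ref{l:BO} and \ref{S4},
$\sigma\in\mathcal Z$ if and only if
$\E_\sigma[\ell^m\ell^{m'}]=\E_\sigma[\ell^m]\,\E_\sigma[\ell^{m'}]$ whenever
$m$ and $m'$ have no common letter and total weight at most $N$. Taking
logarithms, we find
\[
c(\mathcal Z)=\{c:\ c_m=0\text{ for all disconnected }m\}.
\]

By Theorem~\ref{t:exact}, $C=c(\I_N)$ is the set of cumulant vectors of the
families $(F_\alpha)$ in finite local models. It contains $0$. It is closed under
addition, since we may add the functions $F_\alpha$ of two independent models. A
polynomial that vanishes on all non-negative integer combinations of some
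vectors vanishes on their span, so the Zariski closure of $C$ is its linear
span. Rescaling each $F_\alpha$ by $\lambda_\alpha$ multiplies $c_m$ by
$\lambda^m$, and for generic $\lambda$ these numbers are distinct. Hence the
span of $C$ is a coordinate subspace.

It now suffices to find, for each connected $m$, a model with $c_m\ne0$. Take
Bernoulli seeds with parameter $p$ and
$F_\alpha=\prod_{i\in s(\alpha)}\omega_i$. Write $s(B)$ for the set of letters
in a part $B$ of $m$. The moment--cumulant formula gives
\[
c_m=\sum_{\Pi}(-1)^{|\Pi|-1}(|\Pi|-1)!\;p^{\sum_{B\in\Pi}|s(B)|},
\]
where $\Pi$ runs over the partitions of $m$, with repeated elements treated as
distinct. Since $m$ is connected, every partition with more than one block has
two blocks that share a letter. Thus $c_m=p^{|s(m)|}+O(p^{|s(m)|+1})$, which is
non-zero for small $p>0$.
\end{proof}

\begin{remark}\label{r:robust}
The theorem does not depend on admitting degenerate paths. Let $Y$ be one of the
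polygonal processes of Theorem~\ref{t:exact}(ii). The expected signature of
$Y_t+ct(1,\dots,1)$ is polynomial in $c$, and all components are strictly
increasing for large $c$. So IC processes with strictly increasing components
satisfy no further identities. Also, adding small independent uniform noise to
the coordinates of the vertices of $Y$ shows that IC polygons whose vertices have
a joint density give a dense subset of $\I_N$.
\end{remark}

\subsection{L\'evy Areas Obey a Bell-Type Inequality}

\begin{proposition}\label{p:bell}
Let $d=3$. A triple $\rho\in[-1,1]^3$ consists of the pairwise correlations of
the three L\'evy areas of some IC process if and only if
\begin{equation}\label{e:bell}
\rho_1^2+\rho_2^2+\rho_3^2+2|\rho_1\rho_2\rho_3|\le1 .
\end{equation}
\end{proposition}

\begin{proof}
We combine Theorem~\ref{t:exact}(ii) for $N=4$ with the covariance decomposition
of Kela et al.\ \cite{Kel} and the matrix criterion of \cite{BCPT}. In a local
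model, expand the centred vector $(\ell_{23},\ell_{13},\ell_{12})$ into
martingale differences along $\omega_1,\omega_2,\omega_3$. This writes its
covariance matrix as $\Sigma_1+\Sigma_2+\Sigma_3$, where $\Sigma_i$ is positive
semidefinite with vanishing $i$th row and column. Every such sum occurs, as one
sees by adding independent Gaussian seeds with covariances $\Sigma_i$.

Normalise the variances to one, write $\rho_{ab}$ for the correlations, and let
$R$ be the matrix with zero diagonal and off-diagonal entries $|\rho_{ab}|$. Each
$\rho_{ab}$ is the off-diagonal entry of a single $2\times2$ block, so its sign
can be changed within the decomposition. Hence $\mathrm{Id}-R$ is positive
semidefinite, which for $\rho\in[-1,1]^3$ is equivalent to \eqref{e:bell}.
Conversely, if $\mathrm{Id}-R$ is positive semidefinite, the Perron--Frobenius
theorem gives a positive vector $x$ with $Rx\le x$. The positive semidefinite
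blocks
\[
\begin{pmatrix}|\rho_{ab}|x_b/x_a&\rho_{ab}\\
\rho_{ab}&|\rho_{ab}|x_a/x_b\end{pmatrix}\qquad(a<b)
\]
add up to the correlation matrix minus a non-negative diagonal matrix, which can
be absorbed into them.
\end{proof}

\begin{example}
Let $z$ run once around the triangle with vertices $e_1,e_2,e_3$, and let $Y=z$
or $Y=0$ with equal probability. All cross-shuffle cumulants of $Y$ vanish,
because one of the two words uses a single letter and all increments are zero.
So $\ES(Y)$ satisfies every polynomial identity implied by independence. But its
areas are perfectly correlated, and the left-hand side of \eqref{e:bell} equals
$5$.\hfill$\blacklozenge$
\end{example}

\subsection{Identically Distributed Components Make Inequalities Undecidable}

\begin{theorem}\label{t:undec}
Given $d$ and a rational linear combination $q$ of words, it is decidable
whether $\langle\ES(Y),q\rangle\ge0$ for all IC processes $Y$ in $\R^d$. It is
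undecidable whether this holds for all IC processes with identically distributed
components.
\end{theorem}

\begin{proof}
The first claim follows from Tarski's theorem, since the description of $\I_N$
in the proof of Theorem~\ref{t:exact} is effective.

For a simple graph $H$ and a symmetric measurable $W:[0,1]^2\to\R$ let
$t(H,W)=\E\prod_{ij\in E(H)}W(\eta_i,\eta_j)$, with independent uniform
$\eta_i$. Extending a theorem of Hatami and Norine \cite{HN}, Blekherman,
Raymond and Wei \cite[Theorem~1.3]{BRW} proved that, given graphs $H_k$ and
(rational) coefficients $c_k$, it is undecidable whether
\begin{equation}\label{e:graph}
\sum\nolimits_kc_k\,t(H_k,W)\ge0\quad\text{for all bounded symmetric
measurable }W .
\end{equation}
Take $d$ so large that all vertex sets lie in $[d]$. Let $q_H$ be the shuffle
product of the polynomials $iij+jji$ over the edges $ij$ of $H$, and let
$q=\sum_kc_kq_{H_k}$. We show that \eqref{e:graph} holds if and only if
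$\langle\ES(Y),q\rangle\ge0$ for all $Y$ with independent and identically
distributed components.

Such a process can be represented as $Y^i=x(\eta_i)$. The kernel
\[
W(s,t)=\big\langle\sig\big(x(s),x(t)\big),\,112+221\big\rangle
\]
is symmetric, has all moments, and satisfies $\langle\ES(Y),q_H\rangle=t(H,W)$.
By truncating $W$, we see that \eqref{e:graph} implies
$\langle\ES(Y),q\rangle\ge0$.

Conversely, suppose that \eqref{e:graph} fails. By bounded approximation in
$L^1$, it fails for a kernel that takes a constant value $M_{ab}$ on each cell
of a uniform $n\times n$ grid, with $M_{aa}=0$. By \ref{S2} there is a planar
polygonal loop $z$ at the origin with $\sig^{[3]}(z)=\exp[1,[1,2]]$, so that
$\langle\sig(z),112+221\rangle=1$. Divide $[0,1]$ into slots indexed by the pairs
$a<b$. Define scalar paths $x_1,\dots,x_n$ by letting, in the slot $(a,b)$, the
pair $(x_a,x_b)$ run through $\sqrt[3]{M_{ab}}\,z$ while all the others stay at
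$0$. In every other slot, $(x_a,x_b)$ is a loop within a line and has trivial
signature, and the same is true of $(x_a,x_a)$ in all slots. Hence
$\langle\sig(x_a,x_b),112+221\rangle=M_{ab}$ for all $a,b$. Choosing the $Y^i$
independently and uniformly from the list $x_1,\dots,x_n$ gives
$\langle\ES(Y),q\rangle<0$.
\end{proof}

\section{Signature Statistics as Contrast Functions}\label{s:contrast}

\subsection{Two Sources Admit No Signature Contrast}
As in \cite{SO}, a map is \emph{monomial} if it permutes the coordinates and
transforms each of them monotonically. These are the maps that ICA does not try
to resolve.

\begin{corollary}\label{c:nogo}
Let $S$ be an IC process in $\R^2$. Suppose that $S$ is Gaussian and both total
increments have positive variance, or that $S_0$ is deterministic and $S_1$ has a
smooth positive density on some open rectangle. Then there is a smooth
diffeomorphism $\varrho$ of $\R^2$, not monomial, such that the following
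contrasts all vanish at $\varrho(S)$:
\begin{enumerate}[label=\upshape(\roman*)]
\item every function of $\ES^{[N]}$, for any $N$, that vanishes on all IC
processes;
\item every non-negative, weakly lower semicontinuous function of the law of the
signature that vanishes on the stationary IC processes of
Theorem~\ref{t:main}(iii).
\end{enumerate}
\end{corollary}

\begin{proof}
By Corollary~\ref{c:plane} it suffices to find a Lipschitz $\varrho$ for which
$\varrho(S_1)-\varrho(S_0)$ has independent coordinates. In the Gaussian case,
standardise the increments and rotate by $\pi/4$. In the other case we use the
construction of \cite{HP}. The two marginal distribution functions map the law of
$S_1$ on the rectangle smoothly to Lebesgue measure. In polar coordinates on a
small disc in the image, apply $(r,\theta)\mapsto(r,\theta+\beta(r))$, where
$\beta\not\equiv0$ is small, smooth, and zero near the centre and the boundary.
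Transport this map back and extend it by the identity. The resulting $\varrho$
preserves the law of $S_1$. It is not monomial, since it is the identity outside
a compact set but not everywhere.
\end{proof}

Only the endpoints enter this proof. It therefore applies equally to the
polygonal interpolation of samples of $\varrho(S)$ when $S$ has rough paths. This
covers the Gaussian processes and geometric Brownian motions of
\cite[Propositions~2 and~3]{SO}.

\subsection{A Trichotomy for Sampled Signals}
A \emph{sampled signal} is a sequence $Z=(Z_1,\dots,Z_n)$ of $n\ge2$ bounded
random vectors in $\R^d$ with a joint Lebesgue density. It is IC if the $d$
sequences $Z^i$ are independent. Let $\hat Z$ be the polygon through
$0,Z_1,\dots,Z_n$. We start it at the origin so that translation invariance
causes no loss.

\begin{theorem}\label{t:tri}
Let $Z$ be a sampled signal and $\sigma=\ES(\hat Z)$.
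\begin{enumerate}[label=\upshape(\roman*)]
\item For $d\ge4$, $Z$ is IC if and only if all cross-shuffle cumulants of
$\sigma$ vanish.
\item For $d=3$, $Z$ is IC if and only if
\begin{equation}\label{e:LW}
\langle\sigma,u\sh v\sh w\rangle^2\le
\langle\sigma,u\sh u\rangle\,\langle\sigma,v\sh v\rangle\,
\langle\sigma,w\sh w\rangle
\end{equation}
for all linear combinations $u,v,w$ of words in $\{1,2\}^*$, $\{2,3\}^*$ and
$\{1,3\}^*$, respectively. There are sampled signals that are not IC although
$\sigma^{[N]}$ lies in the Zariski closure of $\I_N$ for every $N$.
\item For $d=2$, $\sigma^{[N]}\in\I_N$ for every $N$ if and only if $Z^1_n$ and
$Z^2_n$ are independent.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $|I|\ge2$. Almost surely, any two consecutive edges of the polygon
$(\hat Z^i)_{i\in I}$ are linearly independent. Such a polygon is locally
injective, and its vertices can be read off from any reparametrisation. By
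Lemma~\ref{l:unique}, $Z^I=(Z^i)_{i\in I}$ is almost surely a function of
$\pi_I\sig(\hat Z)$. The variables $\langle\sig(\hat Z),u\rangle$, $u\in I^*$, are
bounded and span an algebra. By the Stone--Weierstrass theorem,
\begin{equation}\label{e:dense}
\text{their span is $L^3$-dense among the functions of $Z^I$ that lie in $L^3$.}
\end{equation}

(i) Necessity was noted in Section~\ref{s:BO}. If all cross-shuffle cumulants
vanish, then Lemma~\ref{l:BO} and \eqref{e:dense} show that $Z^I$ and $Z^J$ are
independent whenever $I,J$ are disjoint and have at least two elements each. Every
$K\subseteq[d]$ with $|K|\ge2$ splits into two non-empty parts that lie in such
sets $I$ and $J$. This is clear for $|K|\ge4$. For $|K|\le3$, use parts of size
at most two and enlarge the singletons by elements outside $K$, which is possible
as $d\ge4$. Induction on $|K|$ now shows that the $Z^i$, $i\in K$, are
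independent.

(ii) If $Z$ is IC, two applications of the Cauchy--Schwarz inequality give
\[
\big(\E[f_1(Z^1,Z^2)f_2(Z^2,Z^3)f_3(Z^1,Z^3)]\big)^2
\le\E[f_1^2]\,\E[f_2^2]\,\E[f_3^2],
\]
and \eqref{e:LW} follows. (This is the Loomis--Whitney case of Finner's
inequality \cite{Fin}, used for networks in \cite{Ren}.) Conversely,
\eqref{e:LW} and \eqref{e:dense} imply the displayed inequality for all bounded
measurable $f_1,f_2,f_3$. For events $A,B,C$ determined by $Z^1,Z^2,Z^3$
respectively, we get
\[
\Pb(A\cap B\cap C)^2\le\Pb(A\cap B)\,\Pb(B\cap C)\,\Pb(A\cap C).
\]
Taking $C$ certain gives $\Pb(A\cap B)\le\Pb(A)\Pb(B)$, and passing to
complements gives equality. By symmetry the components are pairwise independent.
The inequality now reads $\Pb(A\cap B\cap C)\le\Pb(A)\Pb(B)\Pb(C)$, and
complements again give equality.

For the last claim, let $Z_n$ be uniform on a cube and independent of
$Z_1,\dots,Z_{n-1}$, and let $Z_1$ have dependent coordinates. Then each $Z^k_n$
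is independent of the other two component sequences. One of the two words of a
cross-shuffle uses a single letter, so all cross-shuffle cumulants vanish by
Lemma~\ref{l:BO}, and Theorem~\ref{t:ideal} applies.

(iii) Sufficiency is Corollary~\ref{c:plane}. Conversely, if
$\sigma^{[N]}\in\I_N$ for all $N$, then all mixed moments of the bounded
variables $Z^1_n$ and $Z^2_n$ factorise.
\end{proof}

\begin{remark}
Apply the theorem to $Z=(h(X_{t_1}),\dots,h(X_{t_n}))$, where the source samples
have a joint density and $h\circ f$ is a bounded diffeomorphism onto its image.
Boundedness is achieved by a monomial map. For $d\ge4$, the contrast of \cite{SO}
becomes exact once the polygon starts at the origin and \emph{all} cross-shuffles
are included: it vanishes if and only if $Z$ is IC. The discrete-time
identifiability results of \cite{SO} then apply to its zeros. For $d=3$ one needs
a contrast that penalises violations of inequalities such as \eqref{e:LW}.

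The negative statements concern contrasts that are valid for signals of every
length, as in \cite{SO}; compare Remark~\ref{r:robust}. They do not exclude tests
that use the value of $n$ and work at a level that grows with it.
\end{remark}

\section{Conclusion}\label{s:conclusion}
\noindent
Up to weak closure, independence of the components says one thing about the
signature: each coordinate is a function of independent seeds attached to its
letters. This determines the truncated expected signatures of IC processes and
all identities between them. It also shows that a signature contrast without a
time channel behaves differently for two, for three, and for four or more
sources.

Two questions remain open here. Outside the cases of Theorems~\ref{t:exact}(i)
and~\ref{t:clock}, we have not determined which local laws are attained exactly.
Moreover, although stationarity does not change the weak closure, it does impose
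further identities on moments, such as $\langle\ES(Y),12\rangle=0$. It would be
interesting to know all of them, and whether they can separate two stationary
sources.

\appendix
\section{Technical Lemmas and Proofs}

\subsection{Proof of Lemma \ref{l:closed}}\label{a:closed}
Let $\mu_k\to\mu$, where $\mu_k$ comes from a local model with map $g^k$. Take
independent copies $\omega_{i,1},\omega_{i,2},\dots$ of each of its seeds, and
form the array $g^k_n=g^k(\omega_{1,n_1},\dots,\omega_{d,n_d})$, $n\in\N^d$. Every
entry has law $\mu_k$, so these arrays are tight in $G^{\N^d}$. Let $(g_n)$ be a
subsequential limit in law, and write $\mathbf1=(1,\dots,1)$ and
$\mathbf2=(2,\dots,2)$. The limit inherits the following properties.
\begin{enumerate}[label=(\alph*)]
\item Its law is invariant under separate permutations of the $d$ indices.
\item $g_{\mathbf1}$ and $g_{\mathbf2}$ are independent, with law $\mu$.
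\item $\ell_\alpha(g_n)=\ell_\alpha(g_{n'})$ almost surely if $n$ and $n'$ agree
on $s(\alpha)$.
\end{enumerate}
By (a) and the Aldous--Hoover theorem \cite[Corollary~7.23]{Ka}, we may assume
that
\[
g_n=\Phi\big((\eta_{J,n_J})_{J\subseteq[d]}\big)
\]
for a measurable $\Phi$ and independent uniform variables $\eta_{J,n_J}$. Given
$\eta_\emptyset$, the entries $g_{\mathbf1}$ and $g_{\mathbf2}$ are independent
and identically distributed. For bounded measurable $\varphi$, the variance of
$\E[\varphi(g_{\mathbf1})\mid\eta_\emptyset]$ thus equals the covariance of
$\varphi(g_{\mathbf1})$ and $\varphi(g_{\mathbf2})$, which is zero by (b). So the
conditional law of $g_{\mathbf1}$ given $\eta_\emptyset$ is almost surely $\mu$.

Write $\eta_J$ for $\eta_{J,\mathbf1_J}$. Given $\alpha$, let $n$ equal $1$ on
$s(\alpha)$ and $2$ elsewhere. The variables $\ell_\alpha(g_{\mathbf1})$ and
$\ell_\alpha(g_n)$ are conditionally independent given
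$(\eta_J)_{J\subseteq s(\alpha)}$, and they are equal by (c). Hence
$\ell_\alpha(g_{\mathbf1})$ is almost surely a function of
$(\eta_J)_{J\subseteq s(\alpha)}$. Fix a value of $\eta_\emptyset$ for which the
conditional law is $\mu$ and these countably many statements hold conditionally.
Then the seeds $\omega_i=(\eta_J:\min J=i)$ represent $\mu$ in the form
\eqref{e:F}.\qed

\subsection{Proof of Lemma \ref{l:avg}}\label{a:avg}
Let $U_k$ be the oscillating control and $g_k$ the corresponding solution. Put
$z(t)=k^{-1/2}\big(\varphi(kt)A(t)+\psi(kt)B(t)\big)$. Uniformly in $t$, we have
$z=O(k^{-1/2})$, $\dot z=O(k^{1/2})$ and $U_k=U+\dot z+O(k^{-1/2})$. The function
$\tilde g_k=g_ke^{-z}$ solves $\dot{\tilde g}_k=\tilde g_k\tilde U_k$, where
\begin{align*}
\tilde U_k&=e^zU_ke^{-z}+e^z\tfrac{\mathrm d}{\mathrm dt}e^{-z}
=\big(U+\dot z+[z,\dot z]\big)-\big(\dot z+\tfrac12[z,\dot z]\big)+O(k^{-1/2})\\
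&=U+\tfrac12(\varphi\psi'-\psi\varphi')(k\,\cdot)\,[A,B]+O(k^{-1/2}).
\end{align*}
The periodic function $\frac12(\varphi\psi'-\psi\varphi')$ has mean $\gamma$. So
the $\tilde U_k$ are uniformly bounded and converge weakly in $L^2$ to
$U+\gamma[A,B]$, while $\tilde g_k(0)\to1$. Each level of $\tilde g_k$ is its
initial value plus an integral of lower levels against $\tilde U_k$. By induction
on the level, the $\tilde g_k$ are uniformly Lipschitz and converge uniformly to
the solution driven by $U+\gamma[A,B]$. Since $e^{z(1)}\to1$, the lemma
follows.\qed

\subsection{Locally Injective Paths Are Determined by Their Signature}

\begin{applemma}\label{l:unique}
Let $B$ be a Borel set of locally injective paths of bounded variation that start
at $0$. Two paths in $B$ with the same signature are increasing
reparametrisations of each other. If $R$ is a Borel map from $B$ to a Polish
space that takes equal values on any two such reparametrisations, and $Y$ is a
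random path in $B$, then $R(Y)$ is almost surely a Borel function of $\sig(Y)$.
\end{applemma}

\begin{proof}
A path of bounded variation has trivial signature if and only if it is the image,
under a continuous map $\Psi$, of a loop in a real tree; see \cite{HL} and
\cite[Theorem~1.1]{BGLY}. Let $\sig(x)=\sig(y)$, and apply this to $x$ followed by
the reversal of $y$. We get $x=\Psi\circ\gamma_1$ and $y=\Psi\circ\gamma_2$ for
paths $\gamma_1,\gamma_2$ in a real tree with the same endpoints. Both are locally
injective because $x$ and $y$ are.

A locally injective path $\gamma$ in a real tree is injective. Indeed, if
$\gamma(s)=\gamma(t)$ with $s<t$, then the distance from $\gamma(s)$ has a maximum
in the interior of $[s,t]$. But along an arc in a real tree, the distance from a
fixed point has no interior local maximum. So $\gamma_1$ and $\gamma_2$
parametrise the same arc, which proves the first claim.

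By Lusin's theorem there are increasing compact sets $K_n\subseteq B$, whose union
almost surely contains $Y$, on which both $R$ and $\sig$ are continuous. On each
$K_n$, the map $R$ factors through a continuous map on the compact set
$\sig(K_n)$. These maps combine to the required Borel function.
\end{proof}

\end{document}
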